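\documentclass[10pt,letterpaper]{article}
\usepackage[left=0.9in,right=0.9in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\ONE}{\mathbf{1}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Fully polynomial relaxations for separable bilinear sets\\
and monotone polynomial programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how closely a small convex program can approximate the convex hull of a non-convex system over a box. Gu, Dey, and Richard obtained a factor of $4$ for one separable bipartite bilinear constraint whose coefficients form a minimal cover, and treated other coefficients by lifting. We observe that their guarantee does not survive lifting. Our main result gives a factor arbitrarily close to $1$, with a formulation of polynomial size, for a much larger class of sets. Consider any number of coordinatewise monotone polynomial inequalities of degree $r$ over a box, with encoding length $\ell$ and a constraint graph of treewidth $\omega$. Dense rows are allowed. We construct a linear relaxation of size $(\ell/\eps)^{O(r\omega)}$ that closes a fraction $1-\eps$ of the gap between the box bound and the true optimum, for all linear objectives simultaneously. No feasibility tolerance is involved. Separable bipartite bilinear sets with arbitrary signs have $r,\omega\le2$. We then prove unconditional lower bounds: monotonicity cannot be dropped, $1/\eps$ cannot be replaced by $\log(1/\eps)$, and a minor-closed class of constraint graphs admits such relaxations if and only if its treewidth is bounded. Finally, we give closed-form second-order cone inequalities that achieve a factor of $2$ for every separable bipartite bilinear set.
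\end{abstract}

\section{Introduction}

\subsection{Relaxations with provable strength}

A common way to bound a quadratically constrained quadratic program (QCQP) is to convexify a substructure, such as one row together with the variable bounds. The convex hull of such a row is second-order cone representable~\cite{DSW,SD}, but the known representations have exponential size. This is so even for the \textit{separable bipartite bilinear set}
\begin{equation}\label{eq:Q}
Q=\Bigl\{(x,y)\in[0,1]^{2n}\Bigm|\sum_{i=1}^n a_ix_iy_i\ge d\Bigr\}.
\end{equation}
The upper bounds are a source of this difficulty. Without them, and with positive data, a single conic inequality describes the hull~\cite{TRC}.

Gu, Dey, and Richard~\cite{GDR} brought the cover inequalities of integer programming to this setting. When the $a_i$ form a minimal cover of $d$, their \textit{bilinear cover inequality} approximates $\conv(Q)$ within a factor of $4$. For other coefficients they fix variables until a minimal cover remains, and then lift. The resulting cuts perform well in experiments~\cite{GDR2}, but no approximation guarantee was proved for them. The questions left open in~\cite{GDR} include their strength, their separation, and the treatment of non-separable rows.

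Two other lines of work give compact formulations with guarantees. The first concerns $0$-$1$ knapsack sets. Bienstock~\cite{B} obtained gap $1+\eps$ with size $n^{O(1/\eps)}$ for the packing version. For the covering version, Bazzi et al.~\cite{BFHS} obtained gap $2+\eps$ with quasi-polynomial size, and Bienstock and McClosky~\cite{BMc} obtained gap $1+\eps$ with a formulation that depends on the objective. See~\cite{GMY} for recent work on mixed integer covering problems with a fixed number of rows.

The second line is the closest to our main theorem. Bienstock and Mu\~noz~\cite{BM} approximate polynomial programs of bounded treewidth by linear programs of size polynomial in $1/\eps$. They need no monotonicity, but their solutions may violate each row by $\eps$ times the $1$-norm of its coefficients. Such a tolerance does not control the distance from the resulting bound to the true optimum; see Example~\ref{ex:gap}.

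\subsection{Goal of this paper}

We seek relaxations that do not depend on the objective, that are nearly as strong as the exact convex hull, and whose size is polynomial in the encoding length and in $1/\eps$. We call them \textit{fully polynomial}. We know of no published relaxation of polynomial size with even a constant guarantee for all sets~\eqref{eq:Q}.

\subsection{Main contributions}

\begin{itemize}
\item \textit{Does lifting preserve strength?} It does not. On a set with three terms, all the lifted bilinear cover inequalities together close an arbitrarily small fraction of the gap.
\item \textit{Fully polynomial relaxations.} They exist for every monotone polynomial system of bounded degree and bounded treewidth. This includes all sets~\eqref{eq:Q}, as well as non-separable rows and systems with arbitrarily many rows. We also obtain a separation algorithm and a fully polynomial approximation scheme whose solutions are exactly feasible.
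\item \textit{Limits.} The result fails without monotonicity, already for one quadratic row. Among minor-closed classes of constraint graphs, it holds precisely for those of bounded treewidth. Neither statement uses a complexity assumption.
\item \textit{Closed-form inequalities.} A simple family of conic cuts achieves a factor of $2$ for every set~\eqref{eq:Q}.
\end{itemize}

\paragraph{Notation and organization of the paper}
We write $[n]=\{1,\dots,n\}$, and $B$ is the unit box of the ambient space. Inequalities and minima between vectors are coordinatewise. The vector $(x_T,b_{-T})$ agrees with $x$ on $T$ and with $b$ elsewhere. For a nonempty compact set $S$, let $z_S(c)=\min\{c\tr x\mid x\in S\}$. The \textit{size} of a linear extended formulation is its number of inequalities. Section~\ref{sec:main} states the results and Section~\ref{sec:future} lists open questions. The proofs occupy Sections~\ref{sec:upper}--\ref{sec:two}.

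\section{Main results}\label{sec:main}

We measure strength in a way that is unaffected by rescaling or complementing variables.

\begin{definition}
Let $S\subseteq B$ be nonempty and compact, and let $0<\eps<1$. A compact convex set $R$ with $S\subseteq R\subseteq B$ is an \textit{$\eps$-relaxation} of $S$ if
\[
z_R(c)-z_B(c)\ \ge\ (1-\eps)\bigl(z_S(c)-z_B(c)\bigr)\qquad\text{for every vector } c .
\]
\end{definition}

For sets of covering type this is equivalent to approximation by dilation, the measure used in~\cite{GDR}; see Lemma~\ref{lem:equiv}. We begin with an example on which the earlier relaxations are weak.

\begin{example}\label{ex:gap}
Let $M\ge2$ be an integer. Minimize $x_1+y_1+x_2+y_2$ over the set~\eqref{eq:Q} given by
\[
Mx_1y_1+Mx_2y_2+(M-1)x_3y_3\ge M .
\]
Feasible points satisfy $x_1y_1+x_2y_2\ge1/M$, so the optimum is at least $2/\sqrt M$. Consider the point with $x_1=y_1=x_2=y_2=t$ and $x_3=y_3=1$. Up to exchanging the indices $1$ and $2$, there are three minimal cover yielding partitions $(I,J_0,J_1)$ in the sense of~\cite{GDR}. At this point their lifted inequalities~\cite[Theorem~6]{GDR} read
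\[
\begin{array}{ll}
(M+\sqrt M)\,t\ge1 & \text{for } (\{1\},\{2\},\{3\}) \text{ and } (\{1,3\},\{2\},\emptyset),\\[2pt]
2Mt\ge1 & \text{for } (\{1,2\},\{3\},\emptyset).
\end{array}
\]
They hold for $t=1/M$, as do the McCormick relaxation and the inequality of~\cite{TRC}. The point has value $4/M$. Hence all these inequalities together close at most a fraction $2/\sqrt M$ of the gap.

The point with $t=0$ has value $0$ and violates the row by only $1$. A scaled feasibility tolerance as in~\cite{BM} must be smaller than $1/M$ to exclude it. The size bound is then polynomial in $M$ rather than in $\log M$.
\end{example}

\subsection{Fully polynomial relaxations of monotone systems}

\begin{definition}
Let $f_1,\dots,f_m$ be nonconstant polynomials with rational coefficients, and let
\begin{equation}\label{eq:S}
S=\{x\in[0,1]^n\mid f_k(x)\ge0,\ k\in[m]\}.
\end{equation}
The system is \textit{nondecreasing} if every $f_k$ is nondecreasing in every variable on $[0,1]^n$. It is \textit{monotone} if it becomes nondecreasing after some variables $x_i$ are replaced by $1-x_i$. Its \textit{constraint graph} has one vertex for each variable and one for each row. For every monomial of $f_k$, the row $k$ and the variables of that monomial are pairwise adjacent, and there are no other edges.
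\end{definition}

Two variables are not adjacent merely because they share a row, so dense rows are compatible with small treewidth. No convexity is assumed, and the coefficients may have either sign.

\begin{theorem}\label{thm:main}
Let $S\neq\emptyset$ be given by a monotone system of degree at most $r$ and encoding length $\ell$, whose constraint graph has treewidth at most $\omega$. For every $0<\eps<1$, the set $S$ has an $\eps$-relaxation with a linear extended formulation of size $(\ell/\eps)^{O(r\omega)}$. The formulation can be constructed in time $(\ell/\eps)^{O(r\omega)}$.
\end{theorem}

The size is polynomial in $\ell$ and $1/\eps$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item Any nonempty set~\eqref{eq:Q}. Complementing the pairs with $a_i<0$ makes the row nondecreasing. The graph consists of triangles with a common vertex, so $\omega=2$.
\item A fixed number $m$ of such rows on the same pairs, provided no pair has coefficients of both signs. Here $\omega\le m+1$.
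\item A fixed number of rows $x\tr A^ky+(a^k)\tr x+(b^k)\tr y\ge d_k$ with nonnegative data, provided the union of the supports of the matrices $A^k$ is a bipartite graph of bounded treewidth.
\item Any number of nondecreasing quadratic rows whose constraint graph has bounded treewidth.
\end{enumerate}

\begin{corollary}\label{cor:alg}
In the setting of Theorem~\ref{thm:main}, suppose that the system is written in nondecreasing form. Each task below takes time $(\ell/\eps)^{O(r\omega)}$ times a polynomial in the encoding length of the given rational vector.
\begin{enumerate}[label=(\roman*)]
\item Given $x\in B$, find a linear inequality valid for $S$ that cuts off $x$, or conclude that $\min\{x/(1-\eps),\ONE\}\in\conv(S)$.
\item Given $c$, find a rational $x\in S$ with $c\tr x-z_B(c)\le(1+\eps)(z_S(c)-z_B(c))$.
\end{enumerate}
\end{corollary}

It matters that the variables are continuous. With binary variables, statement (ii) fails for two linear rows unless $\mathrm{P}=\mathrm{NP}$; see~\cite[Chapter~9]{KPP}.

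We prove Theorem~\ref{thm:main} in Section~\ref{sec:upper}, along the following lines. An objective determines a box $[0,b]$ that contains all points of moderate cost. The number $\Delta_k=f_k(b)$ plays the part that the excess of a minimal cover plays in~\cite{GDR}. A monotone polynomial cannot be nearly flat on a piece of a segment. Therefore a violation of row $k$ that is small compared with $\Delta_k$ is repaired by a short step towards $b$.

The difficulty is that $\Delta_k$ depends on the objective and may be exponentially smaller than the coefficients. The formulation therefore records the value of each row at every scale, but only modulo an integer of polynomial magnitude. A residue determines the value once the value is known to lie in a short interval, and we obtain that interval from a coarser scale. Each passage from one scale to the next loses a polynomial factor in a failure probability. Markov's inequality pays for these losses, because coarser scales correspond to geometrically more expensive points.

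Several ingredients are borrowed. We use locally consistent distributions as in the Sherali--Adams hierarchy~\cite{SA} and glue them along a tree decomposition as in~\cite{WJ,BM}. Dense rows are split into partial sums as in~\cite{BM}. Examining a sum through truncations and residues at every scale is a device from the theory of threshold circuits~\cite{GHR}. The new steps are the repair relative to $\Delta_k$ and the descent through the scales.

\subsection{Limits of fully polynomial relaxations}

\begin{theorem}\label{thm:lower}
For each positive integer $\nu$ and each case below, there is a feasible system of encoding length $\nu^{O(1)}$ such that every linear extended formulation of an $\eps$-relaxation has size $2^{\Omega(\nu)}$.
\begin{enumerate}[label=(\roman*)]
\item The system is quadratic and nondecreasing, its constraint graph is planar, and $\eps=\nu^{-O(1)}$.
\item The system is one quadratic inequality, its constraint graph has treewidth at most $3$, and $\eps=1/(2\nu^2)$.
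\item The system is a set~\eqref{eq:Q} with positive coefficients, and $\eps=2^{-O(\nu^2)}$.
\end{enumerate}
\end{theorem}

By (ii), Theorem~\ref{thm:main} needs monotonicity. By (iii), its size bound cannot be made polynomial in $\ell$ and $\log(1/\eps)$. A minor-closed class of unbounded treewidth contains all planar graphs~\cite{RS5}, so (i) gives a dichotomy.

\begin{corollary}
Fix $r\ge2$ and a minor-closed class $\mathcal G$ of graphs. The feasible monotone systems of degree at most $r$ with constraint graph in $\mathcal G$ have linear $\eps$-relaxations of size polynomial in $\ell$ and $1/\eps$ if and only if $\mathcal G$ has bounded treewidth.
\end{corollary}

Theorem~\ref{thm:lower} is derived in Section~\ref{sec:lower} from a theorem of Braun et al.~\cite{BFPS}. We use embeddings of the kind that give lower bounds for exact formulations in~\cite{AT,PV}.

\subsection{Closed-form inequalities for separable sets}

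The formulation of Theorem~\ref{thm:main} is too large for direct use in a solver. For the sets~\eqref{eq:Q}, a constant factor is available in closed form. Discard the pairs with $a_i=0$ and complement those with $a_i<0$. After renaming the data, the row becomes
\begin{equation}\label{eq:normal}
\sum_{i\in P}a_ix_iy_i+\sum_{i\notin P}a_i(x_i+y_i-x_iy_i)\ge d,\qquad a_i>0\ \text{ for all } i .
\end{equation}
For $J\subseteq[n]$ with $D:=d-\sum_{i\in J}a_i>0$, put $\alpha_i=a_i/D$ and consider the second-order cone representable inequality
\begin{equation}\label{eq:cut}
\sum_{i\in P\setminus J}\min\bigl\{\alpha_ix_i,\ \alpha_iy_i,\ \sqrt{\alpha_ix_iy_i}\bigr\}+\sum_{i\notin P\cup J}\alpha_i(x_i+y_i)\ \ge\ 1 .
\end{equation}

\begin{proposition}\label{prop:two}
Let $Q$ be given by~\eqref{eq:normal}. The inequalities~\eqref{eq:cut} are valid for $Q$. For $(x,y)\in B$, let
\[
J=\{i\in P\mid\min\{x_i,y_i\}\ge\tfrac12\}\cup\{i\notin P\mid x_i+y_i\ge\tfrac12\}.
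\]
If $\sum_{i\in J}a_i\ge d$, or if $(x,y)$ satisfies~\eqref{eq:cut} for this $J$, then $\min\{2(x,y),\ONE\}\in\conv(Q)$.
\end{proposition}

Thus only one inequality has to be tested at any given point. In Example~\ref{ex:gap}, the choice $J=\{3\}$ gives the bound $2/\sqrt M$. Proposition~\ref{prop:two} and its proof adapt the knapsack cover inequalities and the rounding argument of Carr et al.~\cite{CFLP}. See~\cite{FMV} for a related extension to nonlinear costs.

\section{Future directions}\label{sec:future}

We have not optimized the exponent in Theorem~\ref{thm:main}, and it is large. It would be useful to know the smallest possible size for the sets~\eqref{eq:Q}, and to compare the cuts~\eqref{eq:cut} numerically with those tested in~\cite{GDR2}. The row in Theorem~\ref{thm:lower}(ii) contains squares, so our results do not decide the case of a single non-monotone bipartite bilinear row of bounded treewidth. We also do not determine the complexity of exact separation of lifted bilinear cover inequalities. Corollary~\ref{cor:alg} instead separates over all valid inequalities, up to a factor $1-\eps$.

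\section{Proof of Theorem~\ref{thm:main}}\label{sec:upper}

After complementing variables and clearing denominators, we assume that every $f_k$ is nondecreasing and has integer coefficients. This adds no edge to the constraint graph, and the encoding length stays at most $\ell^{O(r)}$.

A \textit{term} is a monomial together with its coefficient, the constant term included. Let $U_k$ be the set of terms of $f_k$, and let $N=\max_k|U_k|$. Let $T_u\subseteq[n]$ index the variables of the term $u$, so that $|T_u|\le r$. Let $\delta$ be the largest power of two with $\delta\le\eps/4$.

\subsection{Four lemmas on nondecreasing systems}

\begin{lemma}\label{lem:equiv}
For a compact convex set $R$ with $S\subseteq R\subseteq B$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $R$ is an $\eps$-relaxation;
\item $z_R(c)\ge(1-\eps)z_S(c)$ for all $c\ge0$;
\item $\min\{x/(1-\eps),\ONE\}\in\conv(S)$ for all $x\in R$.
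\end{enumerate}
\end{lemma}

\begin{proof}
Let $c^+$ be the positive part of $c$. Raising coordinates within $B$ preserves membership in $S$, so $z_S(c)-z_B(c)=z_S(c^+)$. Also $z_R(c)-z_B(c)\ge z_R(c^+)$. Hence (a) and (b) are equivalent. By the separation theorem, (b) says that $x/(1-\eps)\in\conv(S)+\Real^n_+$ for all $x\in R$. Setting one coordinate to $1$ is an affine map that preserves $S$, and so it preserves $\conv(S)$. Hence $\conv(S)$ is closed under raising coordinates within $B$, and (b) is equivalent to (c).
\end{proof}

The next lemma is a simple inequality of Remez type.

\begin{lemma}\label{lem:flat}
Let $x\le y$ be points of $B$ and let $p(t)=f_k(x+t(y-x))$. If $[a,a+\theta]\subseteq[0,1]$ and $\theta>0$, then
\[
p(a+\theta)-p(a)\ \ge\ (\theta/11)^r\,\bigl(f_k(y)-f_k(x)\bigr).
\]
\end{lemma}

\begin{proof}
Let $D=p(a+\theta)-p(a)$. Since $p$ is nondecreasing, $p-p(a)$ takes values in $[0,D]$ at the nodes $a+j\theta/r$ for $j=0,\dots,r$. For $t\in[0,1]$, Lagrange interpolation gives
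\[
|p(t)-p(a)|\le D\sum_{j=0}^r\frac{(r/\theta)^r}{j!\,(r-j)!}=D\,\frac{(2r/\theta)^r}{r!}\le D\,(2e/\theta)^r .
\]
Thus $p(1)-p(0)\le2D(2e/\theta)^r\le D(11/\theta)^r$.
\end{proof}

\begin{lemma}\label{lem:local}
If $x\le b$ are points of $B$, then
\[
f_k(b)-f_k(x)\ \le\ 3^r\sum_{u\in U_k}\bigl(f_k(b)-f_k(x_{T_u},b_{-T_u})\bigr).
\]
\end{lemma}

\begin{proof}
The set function $\psi(T)=f_k(b)-f_k(x_T,b_{-T})$ is nonnegative and nondecreasing. Consider its M\"obius transform $\hat\psi(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\psi(T')$. A term $u$ contributes nothing to $\hat\psi(T)$ unless $T\subseteq T_u$. For $T\subseteq T_u$ we have $|\hat\psi(T)|\le2^{|T|}\psi(T_u)$. Therefore
\[
\psi([n])=\sum_T\hat\psi(T)\le\sum_{u\in U_k}\sum_{T\subseteq T_u}2^{|T|}\psi(T_u)\le3^r\sum_{u\in U_k}\psi(T_u).\qedhere
\]
\end{proof}

Let $A$ be the largest $1$-norm of the coefficient vector of a row. Let $\tau$ be the largest power of two with $A\tau\le(\delta/22)^r$. Define the grid
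\[
\Gamma=[0,1]\cap\bigl\{\,j\delta\sigma\bigm| j\in\{0,1,\dots,2/\delta\},\ \sigma\in\{1,\tfrac12,\tfrac14,\dots,\tau\}\,\bigr\}.
\]
Every number in $[\tau,1]$ can be rounded up to $\Gamma$ at the expense of a factor at most $1+\delta$.

\begin{lemma}\label{lem:grid}
For every $x\in S$ there is $\hat x\in S\cap\Gamma^n$ with $\hat x\le(1+\delta)^2x$.
\end{lemma}

\begin{proof}
Let $y=\min\{(1+\delta)x,\ONE\}$, and let $v$ be the incidence vector of $\{i\mid y_i=1\}$. Obtain $y'$ from $y$ by setting to zero all coordinates smaller than $\tau$. It suffices to show that $y'\in S$, because we can then round $y'$ up to the grid.

Fix $k$. If $f_k(v)\ge0$, then $f_k(y')\ge0$ since $y'\ge v$. Otherwise $f_k(v)\le-1$ by integrality, so $f_k(y)-f_k(v)\ge1$. The point $x'=v+(y-v)/(1+\delta)$ dominates $x$, so $f_k(x')\ge0$. Lemma~\ref{lem:flat} on the segment from $v$ to $y$, with $\theta=\delta/(1+\delta)\ge\delta/2$, gives
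\[
f_k(y)\ge f_k(y)-f_k(x')\ge(\delta/22)^r .
\]
Passing from $y$ to $y'$ changes each monomial by at most $\tau$. Hence $f_k(y')\ge f_k(y)-A\tau\ge0$.
\end{proof}

From now on we multiply every row by $(\delta\tau)^{-r}$, which makes $f_k$ integer valued on $\Gamma^n$. Let $L$ be the least integer with $2^{L-2}\ge A(\delta\tau)^{-r}$. Then $|f_k|\le2^{L-2}$ on $B$.

\subsection{The formulation}

Let $K$ be the least power of two with $K\ge2m(N+1)/\delta$, and set
\[
W=2^w=(256K)^r,\qquad \eta=\frac{\delta}{nK},\qquad \rho=\Bigl(\frac{\eta}{11}\Bigr)^r,\qquad G=\frac{4N}{\rho},\qquad H=3^{r+1}NWG .
\]
The numbers $w$, $G$ and $H$ are integers. For an integer $z$, let $\langle z\rangle$ be its residue modulo $2H$ in $\{-H,\dots,H-1\}$. For each \textit{scale} $s\in\{0,\dots,L-1\}$ define
\[
Z_{k,s}(x)=\sum_{u\in U_k}\bigl\lceil G2^{-s}u(x)\bigr\rceil .
\]
Then
\begin{equation}\label{eq:Z}
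G2^{-s}f_k(x)\ \le\ Z_{k,s}(x)\ \le\ G2^{-s}f_k(x)+N .
\end{equation}

Take a rooted tree decomposition $(V_t)$ of the constraint graph that has width $O(\omega)$, has $O(n+m)$ nodes, and has at most two children per node. One can be found in time $2^{O(\omega)}(n+m)^{O(1)}$; see~\cite{RS13}. Assign each term $u\in U_k$ to a node whose bag contains the clique formed by the row $k$ and the variables of $u$. The nodes whose bags contain row $k$ form a subtree. Let $t_k$ be its top node.

We introduce three kinds of \textit{labels}, each with a finite range:
\begin{itemize}
\item a coordinate $X_i\in\Gamma$ for each $i\in[n]$;
\item a counter $M_{k,s,t}\in\{-H,\dots,H-1\}$ for each row $k$, scale $s$, and node $t$ with $k\in V_t$;
\item a flag $F_{k,s}\in\{0,1\}$ for each row $k$ and scale $s$.
\end{itemize}
For $s\ge L$, the symbol $F_{k,s}$ stands for the constant $0$. The labels are subject to the \textit{rules}
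\begin{gather}
M_{k,s,t}=\Bigl\langle\ \sum_{u\in U_k\text{ assigned to }t}\bigl\lceil G2^{-s}u(X)\bigr\rceil+\sum_{t'\text{ child of }t,\ k\in V_{t'}}M_{k,s,t'}\Bigr\rangle,\label{eq:R1}\\
F_{k,s+w}=0\quad\Longrightarrow\quad M_{k,s,t_k}\ge(G+1)F_{k,s}.\label{eq:R2}
\end{gather}
For fixed $k$ and $s$, the rules~\eqref{eq:R1} imply that $M_{k,s,t_k}=\langle Z_{k,s}(X)\rangle$.

Let $q=5\max_t|V_t|$. A point $\lambda$ of the polytope $\Lambda$ consists of a probability distribution $\lambda_Y$ on the assignments to $Y$, for each set $Y$ of at most $q$ labels. We impose two families of linear equations. First, $\lambda_{Y'}$ is the marginal of $\lambda_Y$ whenever $Y'\subseteq Y$. Second, $\lambda_Y$ gives probability zero to each assignment that violates a rule all of whose labels lie in $Y$. Let $x_i^\lambda$ be the mean of $X_i$ under $\lambda_{\{X_i\}}$. Our relaxation is
\[
R=\bigl\{x\in B\bigm| x^\lambda\le(1+\delta)^2x\ \text{ for some }\lambda\in\Lambda\bigr\}.
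\]
The number of labels and the cardinality of each range are $(\ell/\eps)^{O(r)}$, and $q=O(\omega)$. This gives the stated size and construction time.

\begin{lemma}\label{lem:valid}
Every $x\in S\cap\Gamma^n$ equals $x^\lambda$ for some $\lambda\in\Lambda$. Consequently $S\subseteq R$.
\end{lemma}

\begin{proof}
Set $X=x$, define the counters by~\eqref{eq:R1}, and set $F_{k,s}=1$ exactly when $f_k(x)>2^s$. This agrees with our convention for $s\ge L$. Suppose that $F_{k,s+w}=0$. Then $0\le f_k(x)\le W2^s$, and~\eqref{eq:Z} gives $0\le Z_{k,s}(x)\le WG+N<H$. Hence $M_{k,s,t_k}=Z_{k,s}(x)\ge0$. If also $F_{k,s}=1$, then $Z_{k,s}(x)>G$. So~\eqref{eq:R2} holds, and the point masses at this assignment form a point of $\Lambda$. The second statement follows from Lemma~\ref{lem:grid}.
\end{proof}

A point of $\Lambda$ need not come from a joint distribution of all the labels. A joint distribution does exist once a single scale is chosen for each row.

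\begin{lemma}\label{lem:glue}
Let $\lambda\in\Lambda$, and choose a scale $s(k)$ for each row $k$. There is a joint distribution of $X\in\Gamma^n$ and the flags $F_{k,s(k)}$ and $F_{k,s(k)+w}$, $k\in[m]$, with the following properties. Each coordinate $X_i$, each subvector $X_{T_u}$, and each of these flags has the law prescribed by $\lambda$. Moreover, almost surely, for every $k$,
\begin{equation}\label{eq:glue}
F_{k,s(k)+w}=0\quad\Longrightarrow\quad\langle Z_{k,s(k)}(X)\rangle\ge(G+1)F_{k,s(k)} .
\end{equation}
\end{lemma}

\begin{proof}
For each node $t$ we define a set $Y_t$ of labels. It contains the coordinates indexed by the variables in $V_t$. For each row $k\in V_t$, it contains $M_{k,s(k),t}$ and the counters $M_{k,s(k),t'}$ of the children $t'$ with $k\in V_{t'}$. If $t=t_k$, it also contains the two chosen flags of row $k$. Then $|Y_t|\le q$, and the nodes whose sets contain a given label form a subtree.

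Sample the labels at the root from the corresponding $\lambda_{Y_t}$. Proceeding downward, sample $Y_t$ from $\lambda_{Y_t}$ conditioned on the labels shared with the parent. The marginals are consistent, so by induction each $Y_t$ has law $\lambda_{Y_t}$. Each rule for row $k$ and scale $s(k)$ has its labels in some $Y_t$, and therefore holds almost surely. This gives~\eqref{eq:glue}.
\end{proof}

\subsection{Rounding}

\begin{proposition}\label{prop:round}
Let $c\ge0$ satisfy $z_S(c)\le1$. Let $\lambda\in\Lambda$ satisfy $\zeta:=c\tr x^\lambda\le1$. Then $z_S(c)\le\zeta/(1-\delta)+\delta$.
\end{proposition}

\begin{proof}
For $j\ge1$ define $b^j\in B$ by $b^j_i=\min\{K^j/c_i,1\}$, with $b_i^j=1$ if $c_i=0$. Under any distribution from Lemma~\ref{lem:glue}, Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr[X\not\le b^j]\le\Pr[c\tr X>K^j]\le K^{-j}.
\end{equation}
Let $\Delta_k=f_k(b^1)$.

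\begin{claim}\label{cl:growth}
For all $k$ and all $j\ge1$, we have $0\le f_k(b^j)\le W^{j-1}\Delta_k$.
\end{claim}

Let $v$ be the incidence vector of $\{i\mid c_i\le K\}$, so that $v\le b^1\le b^j$. An optimal point of $S$ has cost at most $1$. Since $K\ge2$, it is dominated by $(v+b^1)/2$. Hence $f_k$ is nonnegative at this midpoint, and also at every $b^j$. Lemma~\ref{lem:flat}, applied to the upper half of the segment from $v$ to $b^1$, gives $f_k(b^1)-f_k(v)\le22^r\Delta_k$.

Now let $j\ge2$. We have $v+K^{1-j}(b^j-v)\le b^1$. Lemma~\ref{lem:flat}, applied to an initial piece of the segment from $v$ to $b^j$, gives
\[
f_k(b^j)-f_k(v)\le(11K^{j-1})^r\bigl(f_k(b^1)-f_k(v)\bigr)\le(242K^{j-1})^r\Delta_k .
\]
As $f_k(v)\le\Delta_k$, we obtain $f_k(b^j)\le(256K^{j-1})^r\Delta_k\le W^{j-1}\Delta_k$. This proves the claim.

\medskip
Let $s_{k,1}$ be the least nonnegative integer with $2^{s_{k,1}}\ge2\Delta_k$. Then $s_{k,1}<L$. Put $s_{k,j}=s_{k,1}+(j-1)w$. Claim~\ref{cl:growth} gives
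\begin{equation}\label{eq:corner}
0\le f_k(b^j)\le\tfrac12\,2^{s_{k,j}} .
\end{equation}
The \textit{alarms} of row $k$ at level $j$ are the flag alarm $F_{k,s_{k,j}}=1$ and the term alarms
\[
f_k\bigl(X_{T_u},b^j_{-T_u}\bigr)<-2^{s_{k,j}},\qquad u\in U_k .
\]
There are at most $N+1$ of them. Each depends on one flag or on one subvector $X_{T_u}$, so $\lambda$ alone determines its probability. Let $p_{k,j}$ be the sum of these probabilities. If $s_{k,j}\ge L$, then $p_{k,j}=0$.

\begin{claim}\label{cl:window}
Let $s=s_{k,j}<L$. If $x\in\Gamma^n$ satisfies $x\le b^j$ and raises no term alarm of row $k$ at level $j+1$, then $\langle Z_{k,s}(x)\rangle=Z_{k,s}(x)\le G$.
\end{claim}

Apply Lemma~\ref{lem:local} with $b=b^{j+1}$. By~\eqref{eq:corner} and the absence of alarms, each summand is at most $2W2^s$. Since $f_k(b^{j+1})\ge0$, it follows that $f_k(x)\ge-2\cdot3^rNW2^s$. In the other direction, $f_k(x)\le f_k(b^j)\le2^{s}/2$. By~\eqref{eq:Z},
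\[
-H<-2\cdot3^rNWG\le Z_{k,s}(x)\le G/2+N\le G<H ,
\]
which proves the claim.

\begin{claim}\label{cl:descent}
For all $k$ and all $j\ge1$, we have $p_{k,j}\le2(N+1)K^{-j}$.
\end{claim}

Fix $k$ and use downward induction on $j$. We may assume that $s=s_{k,j}<L$. Take a distribution from Lemma~\ref{lem:glue} with $s(k)=s$ and arbitrary scales for the other rows. The alarms of row $k$ at levels $j$ and $j+1$ are events in this probability space, with the probabilities determined by $\lambda$.

Suppose that $X\le b^j$ and that no alarm of row $k$ at level $j+1$ is raised. Then~\eqref{eq:glue} and Claim~\ref{cl:window} give
\begin{equation}\label{eq:key}
(G+1)F_{k,s}\ \le\ Z_{k,s}(X)\ \le\ G .
\end{equation}
So $F_{k,s}=0$ and $Z_{k,s}(X)\ge0$. By monotonicity and~\eqref{eq:Z}, every $u\in U_k$ satisfies
\[
f_k\bigl(X_{T_u},b^j_{-T_u}\bigr)\ge f_k(X)\ge-N2^s/G\ge-2^s .
\]
Thus no alarm of row $k$ at level $j$ is raised. By~\eqref{eq:markov}, each such alarm therefore has probability at most $K^{-j}+p_{k,j+1}$. The induction hypothesis and $K\ge2(N+1)$ give $p_{k,j+1}\le K^{-j}$. Summing over the alarms proves the claim.

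\begin{claim}\label{cl:repair}
Let $x\in\Gamma^n$ satisfy $x\le b^1$ and $Z_{k,s_{k,1}}(x)\ge0$ for all $k$. Then $x^+=x+\eta(b^1-x)$ lies in $S$, and $c\tr x^+\le c\tr x+\delta$.
\end{claim}

The cost increases by at most $\eta\,c\tr b^1\le\eta nK=\delta$. Rows that hold at $x$ also hold at $x^+$. Suppose that $f_k(x)<0$. By integrality and~\eqref{eq:Z},
\[
-1\ge f_k(x)\ge-\rho\,2^{s_{k,1}}/4 .
\]
This forces $s_{k,1}\ge1$. Minimality of $s_{k,1}$ then gives $2^{s_{k,1}}<4\Delta_k$, so $f_k(x)\ge-\rho\Delta_k$. Lemma~\ref{lem:flat} on the segment from $x$ to $b^1$ yields
\[
f_k(x^+)\ge f_k(x)+\rho\bigl(\Delta_k-f_k(x)\bigr)\ge f_k(x)+\rho\Delta_k\ge0 ,
\]
which proves the claim.

\medskip
To finish, take a distribution from Lemma~\ref{lem:glue} with $s(k)=s_{k,1}$ for every $k$. Let $\mathcal E$ be the event that $X\le b^1$ and that no row has an alarm raised at level $2$. By~\eqref{eq:markov} and Claim~\ref{cl:descent},
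\[
\Pr[\mathcal E]\ge1-K^{-1}-2m(N+1)K^{-2}\ge1-2/K\ge1-\delta .
\]
The cost $c\tr X$ is nonnegative and has mean $\zeta$. So some outcome in $\mathcal E$ of positive probability has $c\tr X\le\zeta/(1-\delta)$. For this outcome,~\eqref{eq:key} holds with $j=1$ for every row. Claim~\ref{cl:repair} now gives a point of $S$ of cost at most $\zeta/(1-\delta)+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:equiv} and~\ref{lem:valid}, it remains to show that $z_R(c)\ge(1-\eps)z_S(c)$ for $c\ge0$. This is clear if $z_S(c)=0$. Otherwise scale $c$ so that $z_S(c)=1$. By Proposition~\ref{prop:round}, every $\lambda\in\Lambda$ satisfies $c\tr x^\lambda\ge(1-\delta)^2$. Hence
\[
z_R(c)\ge\frac{(1-\delta)^2}{(1+\delta)^2}\ge(1-\delta)^4\ge1-\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
For (i), test whether $x\in R$ by linear programming. If so, Lemma~\ref{lem:equiv} applies. If not, Farkas' lemma supplies the inequality.

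For (ii), we may replace $c$ by $c^+$ and, at the end, set $x_i=1$ wherever $c_i<0$. Theorem~\ref{thm:main} with $\eps=1/2$ determines $z_S(c)$ within a factor of $2$. If this value is zero, the incidence vector of $\{i\mid c_i=0\}$ is optimal. Otherwise scale $c$ so that $1/4\le z_S(c)\le1/2$.

In the notation of Proposition~\ref{prop:round}, minimize $c\tr x$ over the points $x\in\Gamma^n$ that satisfy $x\le b^1$, raise no term alarm at level $2$, and have $\langle Z_{k,s_{k,1}}(x)\rangle\ge0$ for all $k$. With the counters, these conditions decompose over the sets $Y_t$ of Lemma~\ref{lem:glue}. So dynamic programming on the tree solves the problem in the stated time. Lemmas~\ref{lem:grid} and~\ref{lem:valid} give $\lambda\in\Lambda$ with $c\tr x^\lambda\le(1+\delta)^2z_S(c)\le1$. The last step in the proof of Proposition~\ref{prop:round} then shows that the minimum is at most $(1+\delta)^2z_S(c)/(1-\delta)$. By Claims~\ref{cl:window} and~\ref{cl:repair}, the minimizer yields $x^+\in S$ at an extra cost of at most $\delta\le4\delta z_S(c)$. The total is $(1+O(\eps))z_S(c)$, and it remains to divide $\eps$ by a constant.
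\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $\mathcal C=\{bb\tr\mid b\in\{0,1\}^\nu\}$. For $a\in\{0,1\}^\nu$ and $Y\in\Real^{\nu\times\nu}$, put
\[
g_a(Y)=2\sum_ia_iY_{ii}-\sum_{i,j}a_ia_jY_{ij}.
\]
The coefficients of $g_a$ lie in $\{0,\pm1\}$, and $g_a(bb\tr)=1-(1-a\tr b)^2\le1$. Braun, Fiorini, Pokutta, and Steurer~\cite[Section~4]{BFPS} proved the following. If a polyhedron contains $\mathcal C$ and satisfies $g_a\le2$ for all $a$, then each of its linear extended formulations has size $2^{\Omega(\nu)}$.

\begin{lemma}\label{lem:transfer}
Let $\Pi$ arrange $\nu^2$ distinct coordinates of $x$ in a matrix, and let $h(x)=h_0+\hat h\tr x$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item each member of $\mathcal C$ equals $\Pi x$ for some $x\in S$ with $h(x)=0$;
\item $g_a(\Pi x)\le1+h(x)$ for all $x\in S$ and all $a$.
\end{enumerate}
If $\eps\le1/(\nu^2+\|\hat h\|_1)$, then every linear extended formulation of an $\eps$-relaxation $R$ of $S$ has size $2^{\Omega(\nu)}$.
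\end{lemma}

\begin{proof}
Define $c$ by $c\tr x=\hat h\tr x-g_a(\Pi x)$. Then $z_S(c)-z_B(c)\le\|c\|_1\le1/\eps$, so $z_R(c)\ge z_S(c)-1$. By (b), $g_a(\Pi x)\le2+h(x)$ on $R$. By (a), the cited theorem applies to $\Pi(R\cap\{h=0\})$.
\end{proof}

\paragraph{Case (i).}
Write the conditions $Y_{ij}=b_i\wedge b_j$ as clauses with at most three literals. Lichtenstein's crossover gadget~\cite{Li} makes the variable--clause incidence graph planar. It keeps the size polynomial and the clause length at most three, and it preserves the projection of the satisfying assignments onto the original variables.

Now apply the usual reduction to vertex cover. Replace each variable by an even cycle whose vertices alternately stand for its two literals, with one consecutive pair reserved for each occurrence. Replace each clause by a clique with one vertex per literal. Join that vertex to the matching literal in the reserved pair, following the planar embedding. The resulting graph is planar.

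A vertex cover contains at least half of each cycle and all but at most one vertex of each clique. Let $\kappa$ be the sum of these lower bounds. The covers of size $\kappa$ encode exactly the satisfying assignments. Let $\Pi$ read one positive literal vertex for each $Y_{ij}$. It maps these covers onto $\mathcal C$.

Let $S$ have the nondecreasing row $x_i+x_j-x_ix_j\ge1$ for each edge $ij$. The constraint graph adds a triangle on each edge, so it is planar. A row holds exactly when $x_i=1$ or $x_j=1$. Hence $\conv(S)$ is the vertex cover polytope. Put $h(x)=\nu^2(\sum_ix_i-\kappa)$. Condition (a) holds. Condition (b) holds at covers of size $\kappa$, and it holds at larger covers because there $h\ge\nu^2$. So (b) holds on $S$, and Lemma~\ref{lem:transfer} applies with $\eps=\nu^{-O(1)}$.

\paragraph{Case (ii).}
For binary values, $Y_{ij}=b_ib_j$ holds exactly when
\[
(1-b_i)+(1-b_j)+2Y_{ij}+\sigma_{ij}=2
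\]
for some $\sigma_{ij}\in\{0,1\}$. Each left side lies in $\{0,\dots,5\}$. Multiply these equations by distinct powers of $6$ and add them. This gives an equivalent equation $\sum_{j=1}^n\alpha_jz_j=\beta$ in the binary vector $z=(\ONE-b,Y,\sigma)$. Here $n=O(\nu^2)$, and the $\alpha_j$ and $\beta$ are positive integers bounded by $2^{O(\nu^2)}$. The map $\Pi z=Y$ sends the binary solutions onto $\mathcal C$.

Add variables $p_1,\dots,p_{n-1}\in[0,1]$, put $p_0=0$ and $p_n=1$, and consider the row
\[
-\sum_{j=1}^n\bigl(p_j-p_{j-1}-\alpha_jz_j/\beta\bigr)^2-\sum_{j=1}^nz_j(1-z_j)\ge0 .
\]
Its solutions in the box are the binary solutions $z$ together with their scaled partial sums. The bags formed by the row, $p_{j-1}$, $p_j$ and $z_j$ show that the treewidth is at most $3$. Lemma~\ref{lem:transfer} applies with $h=0$.

\paragraph{Case (iii).}
With the same data, let $Q$ be defined by $\sum_j\alpha_jx_jy_j\ge\beta$, and let $\Pi$ act on $x$. Put $\xi_j=x_j(1-y_j)+y_j(1-x_j)$ and
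\[
\theta(x,y)=\sum_j\alpha_j(x_j+y_j)-2\beta=\sum_j\alpha_j\xi_j+2\Bigl(\sum_j\alpha_jx_jy_j-\beta\Bigr).
\]
Take $h=2\nu^2\theta$. Condition (a) holds at the points $x=y=z$, where $z$ is a binary solution.

For (b), let $(x,y)\in Q$ and let $z$ be a binary vector nearest to $x$. The number $\xi_j$ is a convex combination of $x_j$ and $1-x_j$, so $|x_j-z_j|\le\xi_j$. Also $|x_jy_j-x_j|\le\xi_j$. It follows that $\|x-z\|_1\le\theta$ and $|\alpha\tr z-\beta|\le2\theta$. If $\theta<1/2$, then $z$ is a solution, and $g_a(\Pi x)\le1+\theta\le1+h$. If $\theta\ge1/2$, then $g_a(\Pi x)\le\nu^2\le h$. So Lemma~\ref{lem:transfer} applies with $\eps=2^{-O(\nu^2)}$. \qed

\section{Proof of Proposition~\ref{prop:two}}\label{sec:two}

Write the row~\eqref{eq:normal} as $\sum_ia_i\phi_i(x_i,y_i)\ge d$, and let $\gamma_i$ be the summand of index $i$ in~\eqref{eq:cut}. Points of $Q$ satisfy $\sum_{i\notin J}\alpha_i\phi_i\ge1$. Moreover $\gamma_i\ge\min\{\alpha_i\phi_i,1\}$. This proves validity.

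Now fix $(x,y)$ and the set $J$ of the statement. We construct a random point of $Q$ whose mean is at most $2(x,y)$. This suffices, because $\conv(Q)$ is closed under raising coordinates within $B$.

For $i\in J\cap P$, use the pair $(1,1)$. For $i\in J\setminus P$, use $(1,0)$ or $(0,1)$ with probabilities proportional to $x_i$ and $y_i$. In both cases $\phi_i=1$ and the mean is at most $2(x_i,y_i)$. If $\sum_{i\in J}a_i\ge d$, we set the other pairs to zero and are done.

Otherwise, for $i\notin J$ put $\beta_i=\min\{\alpha_i,1\}$ and $\pi_i=\gamma_i/\beta_i$. By the choice of $J$, we have $\pi_i<1/2$ whenever $\beta_i<1$. When $\pi_i>0$, we define a random pair $V_i\in[0,1]^2$ with
\[
\alpha_i\phi_i(V_i)\ge\beta_i\qquad\text{and}\qquad\pi_i\,\mathbb E[V_i]\le(x_i,y_i).
\]
For $i\in P$, take $V_i=\min\{(x_i,y_i)/\pi_i,\ONE\}$. Then $\phi_i(V_i)=\min\{1,\,x_i/\pi_i,\,y_i/\pi_i,\,x_iy_i/\pi_i^2\}$. This equals $1$ if $\alpha_i\le1$, and is at least $1/\alpha_i$ otherwise. For $i\notin P$, take $(\beta_i/\alpha_i,0)$ or $(0,\beta_i/\alpha_i)$ with probabilities proportional to $x_i$ and $y_i$.

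Starting at $0$, place consecutive half-open intervals of lengths $2\pi_i$ on the line, in nonincreasing order of $\beta_i$. Let $\beta(t)$ equal $\beta_i$ on the interval of $i$, and $0$ beyond the last interval. The function $\beta$ is nonincreasing and at most $1$. Its integral is $2\sum_{i\notin J}\gamma_i\ge2$. Draw $\theta$ uniformly from $[0,1)$, independently of the $V_i$, and select the indices whose intervals meet $\theta+\mathbb Z$. Then
\[
\sum_{j\ge0}\beta(\theta+j)\ge\int_1^\infty\beta(t)\,dt\ge1 .
\]
An interval with $\beta_i<1$ is met at most once, so the selected $\beta_i$ sum to at least $1$. Use $V_i$ for the selected pairs, and zero for the remaining pairs outside $J$. The selected pairs contribute at least $D$ to the row, so the resulting point lies in $Q$. Index $i$ is selected with probability at most $2\pi_i$. Hence the mean is at most $2(x,y)$. \qed

\end{document}
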